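# On phase retrieval from a single exposure and the shape of the diaphragm

Claude

*Autonomous unpublished manuscript*

We ask when one image determines every object of bounded extent. For a coherent, aberration-free microscope whose two-dimensional diaphragm is convex, is centrally symmetric, and has at most finitely many straight edges, uniqueness up to a constant phase and the twin holds *if and only if* no nonzero band-limited function vanishes on the whole rim. If instead the rim is strictly convex and of class $C^1$, has no center of symmetry, and contains no analytic arc, one image determines the entire mutual intensity of a partially coherent object, under any known analytic aberration. Neither result uses knowledge of the intensity at the rim. For the slit and the circular diaphragm, with no aberration other than defocusing, we find all pairs of coherent objects with the same image.

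## INTRODUCTION

A detector records the modulus of a wavefunction and not its phase. In a microscope, the object $\psi$, the wavefunction $G$ in front of the diaphragm $K$, and the image wavefunction $h$ are related by

$$G(y)=e^{i\Phi(y)}g(y),\qquad g(y)=\int e^{ix_0\cdot y}\,\psi(x_0)\,dx_0, \tag{1a}$$

$$h(x)=\int_K e^{ix\cdot y}\,G(y)\,dy. \tag{1b}$$

The real function $\Phi$ is the aberration. An *object* is a distribution of compact support, with no prescribed bound on the support, and its transform $g$ is called *band-limited*. The diaphragm is a compact convex set with interior points. It lies in the plane, except when we speak of the slit $[-1,1]$. If $K=-K$, the *twin* $\tilde G(y)=\overline{G(-y)}$ produces $\bar h$, and hence the same intensity as $G$.

For the slit, Walther¹ showed that further solutions arise by conjugating zeros of $h$. Hoenders² argued that for $\Phi=0$ they are excluded by two pieces of *a priori* knowledge: that $g$ is band-limited, and which of $|g(1)|$, $|g(-1)|$ is the larger. He conjectured that one exposure also suffices in the presence of aberrations, and he called for a two-dimensional theory. His separate result on two exposures is not our subject.

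In two dimensions, nonuniqueness requires $h$ to factor (Sanz and Huang,³ Barakat and Newsam⁴), which is hard to exclude for a whole class of objects. For arrays of pixels, Hayes⁵ proved uniqueness almost everywhere, up to trivial changes. The usefulness of special supports was found by Brames,⁶ Crimmins,⁷ and Fienup,⁸ and Chimitt *et al.*⁹ obtained almost sure uniqueness for asymmetric discrete pupils. In the continuous problem there are theorems for special classes of wavefunctions (Foley and Butts,¹⁰ Klibanov¹¹), and for near-field imaging with a known reference wave and no diaphragm (Maretzke¹²).

The aim of this paper is to obtain uniqueness for *every* object, in the continuous two-dimensional problem, with no reference wave and no information about the intensity at the rim. There are three results.

- Theorem 1 gives a necessary and sufficient condition on a symmetric diaphragm with finitely many straight edges.
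- Theorem 2 treats strictly convex $C^1$ rims without analytic arcs, symmetric or not, and allows partial coherence. For such rims without a center of symmetry, it proves the two-dimensional form of Hoenders' conjecture for every known analytic aberration.
- Theorem 3 lists all ambiguities of the slit and the disc, focused or defocused. It shows that the statement in Ref. 2 has exceptions, and it identifies them exactly.

Several ideas are borrowed. Bianchi¹³ reads data at the rim from the edge of an autocorrelation and, following Kobayashi, studies Fourier transforms on complex lines. Equation (10) below is a weighted form of Matheron's formula for the Hessian of a covariogram. We take that formula, and the use of inscribed parallelograms with one fixed vertex, from Averkov and Bianchi.¹⁴ In those papers $G=1$ and $K$ is the unknown. That nonuniqueness can force a boundary to be analytic is familiar from Williams' work¹⁵ on the Pompeiu problem. Our ambiguous pairs come from the classical conjugation of one factor of $h$ (Rosenblatt,¹⁶ Novikov and Xu¹⁷).

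Throughout, "analytic" means real-analytic, and $\Omega$ is a convex open neighborhood of $K$, symmetric if $K=-K$. A second wavefunction $G_1$ has the image $h_1$. We put $D=i\nabla$, which the transform in (1b) turns into multiplication by $x$. An asterisk conjugates the coefficients of a polynomial or series. We shall use the following fact:

$$F_1=e^{Q}F\not\equiv0\quad\Longrightarrow\quad \deg Q\le1, \tag{2}$$

where $F,F_1$ are entire of exponential type and $Q$ is a polynomial. It follows from Hadamard's factorization theorem on a generic complex line.

## TWO RELATIONS AT THE RIM OF A SYMMETRIC DIAPHRAGM

For analytic $G,G_1$ on $\Omega$, introduce the function and the two differential forms

$$E=G\tilde G-G_1\tilde G_1,\qquad \omega_1=G\,dG_1-G_1\,dG,\qquad \omega_2=G\,d\tilde G_1-\tilde G_1\,dG. \tag{3}$$

*Lemma 1:* Let $K=-K$ and $|h|=|h_1|$ on $\mathbb R^2$. Then $E$ vanishes at every extreme point of $K$. If $E\equiv0$, then $\omega_1(\tau)\,\omega_2(\tau)=0$ at every extreme point at which the rim has a tangent $\tau$.

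*Proof:* The intensity $|h|^2$ is the Fourier transform of $(G1_K)*(\tilde G1_K)$. We evaluate this convolution at $2z$. Write $F_\pm=F(z\pm w)$ and

$$N(z,w)=G_+\tilde G_-+G_-\tilde G_+-G_{1+}\tilde G_{1-}-G_{1-}\tilde G_{1+}.$$

Equality of the intensities gives

$$\int_{L_z}N(z,w)\,dw=0,\qquad L_z=\{w:\ z+w\in K,\ z-w\in K\}. \tag{4}$$

For $z$ interior to $K$, the convex set $L_z$ has positive area $|L_z|$. Let $\rho$ be the maximum of $|w|$ on it. If $z$ tends to an extreme point $y_0$, then $\rho\to0$, since otherwise $y_0\pm w\in K$ for some $w\ne0$. Dividing (4) by $|L_z|$, we obtain $2E(y_0)=N(y_0,0)=0$.

Now let $E\equiv0$. Since $N$ is even in $w$, we have $N=Q_z(w)+O(|w|^4)$, uniformly for $z$ near $y_0$, with a quadratic form $Q_z$. Multiplying out and using $E\equiv0$, we also find

$$G_+G_-N=(G_{1+}G_--G_{1-}G_+)(\tilde G_{1+}G_--\tilde G_{1-}G_+).$$

Hence

$$G(z)^2\,Q_z(w)=4\,\omega_1(w)\,\omega_2(w). \tag{5}$$

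Let $\tau$ and $\nu$ be the unit tangent and outer unit normal at $y_0$, and take $z=y_0-\epsilon\nu$. On $L_z$ we have $|w\cdot\nu|\le\epsilon$, so that

$$N(z,w)=Q_z(\tau)|w|^2+O(\epsilon\rho+\rho^4).$$

For any fixed $c$, the points $y_0+\epsilon(\pm c\tau-\nu)$ lie in $K$ when $\epsilon$ is small. Therefore $\epsilon/\rho\to0$.

Choose $w_0\in L_z$ with $|w_0|=\rho$. The set $\frac34w_0+\frac14L_z$ lies in $L_z$, and $|w|\ge\rho/2$ on it. Thus $\int_{L_z}|w|^2dw\ge\rho^2|L_z|/64$. Equation (4) now gives $Q_z(\tau)=O(\epsilon/\rho+\rho^2)$. Hence $Q_{y_0}(\tau)=0$, and (5) completes the proof. ∎

The rim thus follows one or the other of two fields of directions. The next lemma shows that convexity prevents infinitely many changes between them.

*Lemma 2:* Let $y_*$ be a point of the rim, and let $\eta_1,\eta_2$ be real analytic 1-forms with nonzero germs at $y_*$. Suppose that, on an open arc of the rim ending at $y_*$, the tangent is annihilated by $\eta_1$ or $\eta_2$ wherever it exists. Then a sufficiently short open subarc ending at $y_*$ is analytic.

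*Proof:* Choose affine coordinates $(u,v)$ with origin $y_*$ in which the arc is the graph $v=\gamma(u)$, $0<u<\epsilon$, of a convex Lipschitz function. The $v$ axis may have any direction pointing into the interior of $K$. We may therefore assume that neither form has an identically vanishing coefficient of $dv$. Extracting greatest common divisors of germs, write

$$\eta_j=q_j\,(k_j\,du+l_j\,dv),\qquad f_j=-k_j/l_j,$$

where $k_j,l_j$ have no common zero in a punctured neighborhood of the origin. Put

$$\Delta=q_1q_2\,l_1l_2\,(k_1l_2-k_2l_1),$$

omitting the last factor if it vanishes identically.

Take a suitable small rectangle $0<u<\epsilon$, $|v|<\delta$, containing the graph of $\gamma$. By Puiseux's theorem, the zeros of $\Delta$ in it form finitely many disjoint analytic graphs $v=\beta(u)$. We call them *branches*. They cut the rectangle into connected *sectors*. Along a branch, $l_j$ and $k_j+l_j\beta'$ are convergent Puiseux series in $u$. After decreasing $\epsilon$, each of them vanishes either identically or nowhere. We make two observations.

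(a) *While $\gamma$ stays in one sector, it solves one of the equations $\gamma'=f_j(u,\gamma)$, apart from at most one change from the smaller $f_j$ to the larger.* Indeed, in a sector $f_1-f_2$ vanishes identically or nowhere, and the first case is clear. In the second case, $\gamma'$ has one-sided limits, so $\gamma$ solves a single equation on a short interval on each side of every point. The changes are therefore isolated, and by convexity each must increase the slope.

(b) *Suppose that $\gamma$ meets a branch $\beta$ at $u_1>0$, and on one side of $u_1$ lies in a sector and solves $\gamma'=f_j$. Then $f_j$ is analytic along $\beta$, and $f_j-\beta'$ has no zero there.* Indeed, $\gamma'$ is bounded and $k_j+l_j\gamma'=0$. If $l_j$ vanished at the point of contact, so would $k_j$. Hence $l_j\ne0$ along $\beta$. If $f_j-\beta'$ had a zero, it would vanish identically. Then $\gamma$ and $\beta$ would be different solutions of one initial value problem.

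If $\gamma$ meets no branch for small $u$, the lemma follows from (a). Otherwise let $\beta$ be the highest branch met at arbitrarily small $u$. Decrease $\epsilon$ so that no higher branch is met, and fix a point of contact $u_0$.

Suppose that $\gamma>\beta$ somewhere in $(0,u_0)$. Then this holds on an interval $(u_1,u_2)$, $u_1>0$, with equality at both ends. On that interval $\gamma$ lies in the sector just above $\beta$. By (a), it begins by following $f_i$ and ends by following $f_j$, where $f_i\le f_j$ throughout the sector. We have $f_i\ge\beta'$ at $u_1$ and $f_j\le\beta'$ at $u_2$. By (b), $f_j<\beta'<f_i$ along all of $\beta$. This contradicts $f_i\le f_j$.

Thus $\gamma\le\beta$ on $(0,u_0)$. At a contact $u_1$ in this interval we have $\gamma'_-\ge\beta'\ge\gamma'_+$, so convexity gives $\gamma'(u_1)=\beta'(u_1)$. By (a) and (b), no interval on which $\gamma<\beta$ can begin at $u_1$. Since the contacts accumulate at $0$, we conclude that $\gamma=\beta$ on $(0,u_0)$. ∎

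## A NECESSARY AND SUFFICIENT CONDITION FOR UNIQUENESS

Call an algebra $\mathcal A$ of analytic functions on $\Omega$ *admissible* if it contains the polynomials and is closed under differentiation and passage to the twin. The band-limited functions form such an algebra. So do the polynomials, the entire functions, and all analytic functions on $\Omega$.

*Theorem 1:* Let $K=-K$ be a convex diaphragm in the plane with at most finitely many straight edges, and let $\mathcal A$ be admissible. The following statements are equivalent.

(i) No nonzero function of $\mathcal A$ vanishes on the whole rim.

(ii) If $G,G_1\in\mathcal A$ and $|h|=|h_1|$ on $\mathbb R^2$, then $G_1=cG$ or $G_1=c\tilde G$ with a constant $c$ of modulus one.

*Proof:* Assume (i), and let $|h|=|h_1|$. Note that $\mathcal A$ has no divisors of zero. Multiply $E$ by one nonzero affine function vanishing on each edge. By Lemma 1 the product vanishes on the rim, so $E\equiv0$. In particular, $G\equiv0$ if and only if $G_1\equiv0$, and we discard that case. If $G_1$ or $\tilde G_1$ is a constant multiple of $G$, then $E\equiv0$ forces the constant to have modulus one, and we are done.

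Suppose that neither is a multiple of $G$. Then neither $\omega_1$ nor $\omega_2$ vanishes identically. Let $\eta_j$ be the real or imaginary part of $\omega_j$, chosen to be nonzero.

Consider a short open arc on one side of any point of the rim. If it lies in an edge, an affine function vanishes on it. Otherwise we may suppose that it consists of extreme points. By Lemmas 1 and 2, it is analytic after further shortening. On this analytic arc, one factor of $\omega_1(\tau)\omega_2(\tau)$ vanishes identically. These factors are the Wronskians of $G,G_1$ and of $G,\tilde G_1$ along the arc. Hence a nontrivial linear combination of one of these pairs vanishes on the arc, and this combination is a nonzero element of $\mathcal A$.

Every point of the rim therefore has a neighborhood in the rim on which a product of two nonzero elements of $\mathcal A$ vanishes. By compactness, a finite product of nonzero elements vanishes on the whole rim. This contradicts (i).

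Conversely, let $V\in\mathcal A$ be nonzero and vanish on the rim. Multiplying by $1+y_1$ if necessary, we may assume that $V$ is not proportional to $\tilde V$. Put

$$G=(D_1+i)V,\qquad G_1=(D_1-i)V. \tag{6}$$

Integration by parts gives $h=(x_1+i)k$ and $h_1=(x_1-i)k$, where $k\not\equiv0$ is the image wavefunction of $V$. Thus $|h|=|h_1|$, while $h_1/h$ is not constant. Finally, $h_1=c\bar h$ would give $k=c\bar k$, that is, $V=c\tilde V$. Hence (ii) fails. ∎

## RIMS WITHOUT ANALYTIC ARCS

We now drop both symmetry and coherence. A mutual intensity $M(y,y')$ in front of the diaphragm produces the image intensity

$$I_M(x)=\int_K\!\int_K e^{ix\cdot(y-y')}M(y,y')\,dy\,dy'. \tag{7}$$

In the coherent case $M=G(y)\overline{G(y')}$. Below, $M$ is any analytic function on $\Omega\times\Omega$, such as the difference of two analytic mutual intensities.

In this section $K$ is strictly convex with a $C^1$ rim, and $T_y$ is the space of tangent vectors at the rim point $y$. The length of the chords in a given direction is a strictly concave function of their position and vanishes at both extremes. The unique longest chord is the one with parallel tangents at its ends. Every other chord, from $a'$ to $a$, has exactly one companion, from $b'$ to $b$, with

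$$a-a'=b-b'=s.$$

The points $a,a',b',b$ form an inscribed parallelogram. No side is a longest chord, so tangents at adjacent vertices are never parallel. By the inverse function theorem, $s\mapsto(a,a')$ and $s\mapsto(b,b')$ are local $C^1$ diffeomorphisms into $\partial K\times\partial K$. Differentiation with respect to $s$ in the direction $w$ gives

$$\partial_wa'=-Pw,\qquad \partial_wb'=-Rw. \tag{8}$$

Here $P$ is the projection onto $T_{a'}$ along $T_a$, and $R$ is the projection onto $T_{b'}$ along $T_b$. Put $m_a=M(a,a')$ and $m_b=M(b,b')$.

*Lemma 3:* Let $I_M\equiv0$. Suppose that for some inscribed parallelogram either

(A) $T_{a'}\ne T_b$, $m_a\neq0$, and $m_b\ne0$; or

(B) $K=-K$ and $m_a+m_b\ne0$.

Then the rim is analytic near $b'$.

*Proof:* We shall show that the rim is traced by a solution of a holomorphic differential equation in a Banach space.

Extend $M$ holomorphically to a complex neighborhood of $K\times K$. Let $U\subset\mathbb C^2$ be a small bidisc about the given value of $s$. For real $s\in U$, the boundary of $K\cap(K+s)$ consists of an arc of $\partial K$ and an arc $\Gamma_s+s$, where $\Gamma_s\subset\partial K$ runs from $b'$ to $a'$. Orient the plane so that this is the positive sense, and let $\wedge$ denote the determinant. For $\sigma,\sigma'\in U$ define

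$$\mu(y)(\sigma,\sigma')=M(y+\sigma',\,y+\sigma'-\sigma),$$

$$X_s(\sigma)=\int_{K\cap(K+s)}M(y,y-\sigma)\,d^2y,\qquad Y_s=\int_{\Gamma_s}\mu(y)\,dy.$$

The last integral is a vector line integral. We regard $X_s$ and $Y_s$ as elements of the Banach spaces $H^\infty(U)$ and $H^\infty(U\times U)^2$ of bounded holomorphic functions. The formula for a moving boundary, together with (8), gives

$$\partial_wX_s=w\wedge Y_s(\cdot,s),\qquad \partial_wY_s=-\mu(a')Pw+\mu(b')Rw. \tag{9}$$

The right sides are continuous in norm, so $X_s$ and $Y_s$ are $C^1$ functions of $s$ with values in these spaces.

Fourier inversion of (7) gives $X_s(s)=0$. Differentiating in the direction $v$, we obtain

$$(\partial^\sigma_vX_s)(s)+v\wedge Y_s(s,s)=0.$$

A second differentiation, in the direction $w$, yields

$$v\wedge(m_aP-m_bR)w=\Big[\partial^\sigma_v\partial^\sigma_wX_s+w\wedge\partial_v^\sigma Y_s+v\wedge(\partial_w^\sigma+\partial_w^{\sigma'})Y_s\Big]_{\sigma=\sigma'=s}.$$

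Consequently

$$m_aP-m_bR=\Lambda(s,X_s,Y_s), \tag{10}$$

where the matrix $\Lambda$ is, by Cauchy's estimates, a holomorphic function of its three arguments.

Let $Z=(s,a',b',X_s,Y_s)$. The numbers $m_a=M(a'+s,a')$ and $m_b=M(b'+s,b')$ are holomorphic functions of $Z$. We claim that $P$ and $R$ are also given by holomorphic functions of $Z$ near its initial value.

In case (B) we have $b'=-a$ and $b=-a'$. Hence $R=1-P$, and (10) gives

$$P=(\Lambda+m_b)/(m_a+m_b).$$

In case (A) we consider only parallelograms with the given vertex $b$. Fix a nonzero $e\in T_b$. Since $Re=0$, the vector $f=\Lambda e/m_a$ equals $Pe$. It is nonzero because $T_b\ne T_a$. It is independent of $e$ because it lies in $T_{a'}\ne T_b$. The equations $Pe=Pf=f$ therefore determine $P$ holomorphically, and then $R=(m_aP-\Lambda)/m_b$.

In both cases, keep $b$ fixed and move $b'$ along the rim, so that $s=b-b'$. Let $e'$ be a nonzero tangent vector at the initial position of $b'$. Near that position, $Re'$ is a continuous nonvanishing tangent field. We may thus parametrize the rim so that $\dot b'=Re'$. By (8) and (9),

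$$\dot s=-Re',\qquad \dot a'=PRe',\qquad \dot b'=Re',$$

$$\dot X=\dot s\wedge Y(\cdot,s),\qquad \dot Y=\mu(a')\,\dot a'-\mu(b')\,\dot b'. \tag{11}$$

This is an equation $\dot Z=\mathcal F(Z)$, with $\mathcal F$ holomorphic on an open subset of a complex Banach space. Picard iteration in complex time gives a holomorphic local solution. By uniqueness it agrees with our solution for real time. Hence $b'(t)$ is analytic, and $\dot b'(0)=e'\neq0$. ∎

*Theorem 2:* Let $K$ be a strictly convex diaphragm in the plane whose rim is of class $C^1$ and contains no analytic arc. Let $M$ be analytic on $\Omega\times\Omega$, with $I_M\equiv0$.

(i) If $K$ has no center of symmetry, then $M\equiv0$.

(ii) If $K=-K$, then $M(y,y')+M(-y',-y)\equiv0$.

*Proof:* No nonzero analytic function on $\Omega$ vanishes on an arc of the rim. Otherwise, take a derivative of least order that does not vanish identically on the arc. It is a first derivative of a function that does vanish there. The implicit function theorem, applied to the real or imaginary part of the latter function, produces an analytic subarc.

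Applying this to each variable in turn, we see that a nonzero analytic function on $\Omega\times\Omega$ is nonzero on a dense open subset of $\partial K\times\partial K$.

In case (ii), $m_a+m_b=M(a,a')+M(-a',-a)$. If the assertion were false, condition (B) would hold for some parallelogram, and Lemma 3 would give an analytic arc.

In case (i), some inscribed parallelogram has opposite vertices with nonparallel tangents. This is part of Theorem 4.2 of Ref. 14, and we recall the reason. Suppose not, fix $b$, and let $b^\circ$ be the other rim point with tangent space $T_b$. For any rim point $b'\ne b,b^\circ$, the parallelogram on the chord $b'b$ has $b^\circ$ opposite to $b$. Its fourth vertex $b+b^\circ-b'$ lies on the rim, so $K$ is symmetric about $(b+b^\circ)/2$.

We may therefore label a parallelogram so that $T_{a'}\ne T_b$, and this persists for nearby $s$. If $M\not\equiv0$, then $m_a$ and $m_b$ are each nonzero on a dense open set of these $s$. Condition (A) then holds for some $s$, and Lemma 3 again gives a contradiction. ∎

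## THE SOLUTIONS FOR THE SLIT AND THE CIRCULAR DIAPHRAGM

The function $1-|y|^2$ vanishes on the rim of the slit and of the disc, so both admit the ambiguity (6). We show that, apart from the twin, all their ambiguities are of this differential kind.

*Theorem 3:* Let $K$ be the unit ball of $\mathbb R^d$, $d=1$ or $2$. Let $G=e^{i\alpha|y|^2}g$ and $G_1=e^{i\alpha|y|^2}g_1$, where $\alpha$ is real and $g,g_1$ are nonzero and band-limited. Then $|h|=|h_1|$ on $\mathbb R^d$ if and only if

$$G=p^*(D)V,\qquad G_1=p(D)V, \tag{12}$$

or else $\alpha=0$ and (12) holds with $\tilde G_1$ in place of $G_1$. Here $p$ is a polynomial of some degree $n\ge0$ having no common factor with $p^*$, and $V$ is an entire function whose derivatives of all orders less than $n$, including order zero, vanish on the rim.

*Proof:* Sufficiency follows by integration by parts, as in (6). Assume now that $|h|=|h_1|$.

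*First we work on one line.* Let $\theta$ be a unit vector with $h(t\theta)\not\equiv0$. This excludes at most finitely many directions. With $\kappa=(d-1)/2$ we have

$$h(t\theta)=\int_{-1}^1e^{its}(1-s^2)^\kappa\, r(s)\,ds,$$

where $r(s)=G(s\theta)$ for $d=1$, and

$$r(s)=\int_{-1}^1G\big(s\theta+\xi\sqrt{1-s^2}\,\theta^\perp\big)\,d\xi$$

for $d=2$. The last integral is even in the square root, so $r$ is entire. In the strip $|\operatorname{Re}s|\le1$ we have $|\operatorname{Im}s^2|\le2|s|$, and hence $|r(s)|\le Ce^{C|s|}$. The same holds for $G_1$ and $\tilde G_1$.

For $\operatorname{Re}t>T$, with $T$ large, deform the path into the two rays going vertically upward from $\pm1$. For $\operatorname{Re}t<-T$, use the downward rays. In each half plane,

$$h(t\theta)=e^{it}A(t)+e^{-it}B(t). \tag{13}$$

Both $A$ and $B$ are Laplace transforms, in $t$ or $-t$, of functions $\sigma^\kappa\phi(\sigma)$, with $\phi$ analytic on $[0,\infty)$ and of at most exponential growth. Watson's lemma gives, for $|\arg(\pm t)|\le\pi/4$,

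$$A\sim(it)^{-\kappa-1}\mathsf a(t),\qquad B\sim(-it)^{-\kappa-1}\mathsf b(t).$$

Here $\mathsf a,\mathsf b$ are nonzero formal power series in $1/t$, and they are the same in both half planes. For example, if $(1-s^2)^\kappa r(s)=\sum c_k(1-s)^{k+\kappa}$ near $s=1$, then $\mathsf a=\sum c_k\Gamma(k+\kappa+1)(it)^{-k}$.

Compare the expansions of $|h|^2$ and $|h_1|^2$ as $t\to+\infty$. The oscillating and nonoscillating terms give, respectively,

$$\mathsf a\mathsf b^*=\mathsf a_1\mathsf b_1^*,\qquad \mathsf a\mathsf a^*+\mathsf b\mathsf b^*=\mathsf a_1\mathsf a_1^*+\mathsf b_1\mathsf b_1^*. \tag{14}$$

The pairs $\mathsf a\mathsf a^*,\mathsf b\mathsf b^*$ and $\mathsf a_1\mathsf a_1^*,\mathsf b_1\mathsf b_1^*$ thus have the same sum and product, and so agree up to order. Passing from $G_1$ to $\tilde G_1$ replaces $(\mathsf a_1,\mathsf b_1)$ by $(\mathsf b_1^*,\mathsf a_1^*)$. After this change, if it is needed, we have $\mathsf a\mathsf a^*=\mathsf a_1\mathsf a_1^*$. Multiplying $\mathsf a^*\mathsf b=\mathsf a_1^*\mathsf b_1$ by $\mathsf a\mathsf a_1$ then gives $\mathsf a_1\mathsf b=\mathsf a\mathsf b_1$.

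By the convolution theorem, $A_1B-AB_1$ is the Laplace transform of $\sigma^{2\kappa+1}$ times a function analytic on $[0,\infty)$. We have just shown that all Taylor coefficients of that function at $0$ vanish. Hence $A_1B=AB_1$ exactly, and $h_1/h=A_1/A$ in both half planes.

For large $|t|$ with $|\arg(\pm t)|\le\pi/4$, the quotient $h_1/h$ is therefore bounded by a power of $|t|$. In the two remaining sectors the same bound follows from Watson's lemma at the dominant end point of $[-1,1]$. Being meromorphic in the whole plane, $h_1(t\theta)/h(t\theta)$ is rational.

*Next we show that $h_1/h$ is rational when $d=2$.* There are infinitely many directions $(1,\lambda)$ with the same choice between $G_1$ and $\tilde G_1$, and with a common bound $m$ for the degree. Fix that choice. The equation

$$S(t)\,h(t,t\lambda)=S_1(t)\,h_1(t,t\lambda),\qquad \deg S,\ \deg S_1\le m,$$

expanded in powers of $t$, is a homogeneous linear system in $2m+2$ unknowns. Its coefficients are polynomials in $\lambda$. Every minor of order $2m+2$ vanishes for infinitely many $\lambda$, and hence identically. There is thus a nontrivial solution rational in $\lambda$, and $h_1/h$ is rational in $x$.

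Write $h_1/h=p/q$ in lowest terms. Since $pp^*=qq^*$, we can multiply $p$ and $q$ by a common constant so that $q=p^*$. Then

$$p(D)G=p^*(D)G_1 \tag{15}$$

in the interior of $K$, and by continuation everywhere.

Suppose that $\alpha\ne0$ and that the twin was chosen. The two sides of (15) are then $e^{i\alpha|y|^2}$ and $e^{-i\alpha|y|^2}$ times functions of exponential type. By (2), $p(D)G=0$. This is impossible, because the Fourier transform of $G$ on $\mathbb R^d$ is a Fresnel transform of $\psi$, which is a nonzero analytic function. The twin can thus be needed only when $\alpha=0$.

*Finally we construct $V$.* We may assume $n\ge1$. The common zeros of $p$ and $p^*$ form a finite set, which is empty if $d=1$. Hence $h/p^*=h_1/p$ is entire, by Hartogs' theorem if $d=2$. By the division theorem,¹⁸ it is the transform of a distribution $v$ supported in $K$, and

$$p^*(D)v=G1_K,\qquad p(D)v=G_11_K.$$

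Choose finitely many polynomials $e_1=1,e_2,\dots$ that span $\mathbb C[x]/(p,p^*)$. In the interior of $K$, the vector $\mathbf v=(e_k(D)v)_k$ satisfies equations $\partial_j\mathbf v=C_j\mathbf v+\mathbf F_j$, with constant matrices $C_j$ and entire $\mathbf F_j$. It is therefore smooth there. Integration along rays gives

$$\mathbf v(y)=e^{y\cdot C}\mathbf v(0)+\int_0^1e^{(1-t)y\cdot C}\,y\cdot\mathbf F(ty)\,dt.$$

Thus $v=V1_K+v_0$, where $V$ is entire and satisfies (12), and $v_0$ is supported on the rim. Moreover,

$$p^*(D)v_0=\big(p^*(D)V\big)1_K-p^*(D)(V1_K). \tag{16}$$

The leading homogeneous part of $p^*$ is nonzero on the normal at both rim points if $d=1$, and at all but finitely many if $d=2$. Near such a point, write $v_0$ as a finite sum of layers $\delta^{(k)}(|y|-1)$ with distributions on the rim as coefficients. If $v_0\ne0$ there, the left side of (16) contains a layer of order at least $n$. The right side contains none, so both sides vanish there.

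Suppose that $j<n$ and that the normal derivatives of $V$ of order less than $j$ vanish on this part of the rim. The coefficient of $\delta^{(n-1-j)}$ on the right of (16) is then a nonvanishing multiple of the $j$th normal derivative, which must vanish too. Induction on $j$ and continuity along the rim complete the proof. ∎

## APPLICATION TO MICROSCOPY

*Symmetric diaphragms.* Let $K$ be as in Theorem 1 and let $\Phi=0$. Take for $\mathcal A$ the band-limited functions. Then one image determines every object up to $\psi\mapsto c\psi$ and $\psi\mapsto c\bar\psi$, with $|c|=1$, exactly when no nonzero band-limited function vanishes on the rim. Ellipses and polygons fail this test.

The analytic oval

$$e^{y_1^2}+y_2^2=2$$

passes it. To see this, let a band-limited $F$ vanish on the oval. The product $F(y_1,y_2)F(y_1,-y_2)$ is an entire function of $y_1$ and $y_2^2$. By continuation in $y_1$, it vanishes at all complex solutions of $y_2^2=2-e^{y_1^2}$. For fixed $y_2^2\ne2$, the number of these solutions with $|y_1|\le\rho$ grows like $\rho^2$. A nonzero function of exponential type has only $O(\rho)$ such zeros, so $F\equiv0$.

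Now let $\Phi$ be a known polynomial whose even part $\Phi_e$ is not constant, as happens with defocusing. The twin solution would require $g_1=c\,e^{-2i\Phi_e}\tilde g$, which (2) forbids for $g\not\equiv0$. Hence, if no nonzero entire function vanishes on the rim, Theorem 1 shows that one exposure determines every object up to a constant phase alone.

On the other hand, suppose that a band-limited $F\not\equiv0$ vanishes on the rim. Then (6), with $V=e^{i\Phi}F$, gives two nonproportional objects with the same image. No polynomial aberration can repair such a diaphragm.

*Partial coherence.* Let $K$ be as in Theorem 2. Let the mutual intensity of the object be any distribution $W(x_0,x_0')$ of compact support. Then

$$M(y,y')=e^{i\Phi(y)-i\Phi(y')}m(y,y'),\qquad m(y,y')=\iint e^{ix_0\cdot y-ix_0'\cdot y'}\,W\,dx_0\,dx_0'.$$

One image determines $W$ in each of the following cases:

(a) $K$ has no center of symmetry, and $\Phi$ is known and analytic near $K$;

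(b) $K=-K$, and $\Phi$ is a known polynomial with nonconstant even part.

For the proof, apply Theorem 2 to the difference of two candidates. Case (a) is immediate. In case (b) we obtain

$$e^{2i\Phi_e(y)-2i\Phi_e(y')}\,m(y,y')=-m(-y',-y),$$

and (2) gives $m\equiv0$.

For coherent light and a rim as in (a), Theorem 2 determines $G$ up to a constant phase without knowledge of $\Phi$. By (2), one image of a nonzero object then determines an *unknown* polynomial aberration up to its constant and linear terms. It also determines the object up to the corresponding phase and translation.

Explicit rims for Theorem 2 are given in polar coordinates by

$$r(\varphi)=1+\epsilon\sum_{k\ge1}e^{-k^2}\cos(\ell^k\varphi),\qquad \ell=2\text{ or }3. \tag{17}$$

For small $\epsilon>0$ they are $C^\infty$, have positive curvature, and are as close to the circle as we please. A shift of $\varphi$ by $2\pi/\ell^j$ changes $r$ by a trigonometric polynomial. Analyticity on one arc would therefore imply analyticity everywhere, but the Fourier coefficients do not decay exponentially. For $\ell=2$ the diaphragm is symmetric. For $\ell=3$, the threefold rotational symmetry leaves the origin as the only possible center, and $r(\pi)\ne r(0)$ excludes it.

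Case (a) also covers most convex diaphragms in the sense of Baire category. Most convex bodies are strictly convex and $C^1$ (Klee¹⁹), and have curvature zero almost everywhere (Zamfirescu²⁰). Such a rim has no analytic arc. The bodies with a center of symmetry form a closed nowhere dense set.

*The slit.* Let $d=1$ and $\Phi=0$, as in Ref. 2. We claim that the image determines a nonzero $\psi$ up to a constant phase and the twin unless, for some nonreal $\zeta$,

$$\int\frac{e^{ix_0}\,\psi(x_0)}{x_0-\zeta}\,dx_0=\int\frac{e^{-ix_0}\,\psi(x_0)}{x_0-\zeta}\,dx_0=0. \tag{18}$$

Indeed, suppose that (12) holds with $n\ge1$. Bézout's identity for $p,p^*$ shows that $V$ is band-limited. If $\chi$ is its object, then $\psi=p^*(-x_0)\chi$. Any zero $\zeta$ of $p^*(-x_0)$ is nonreal, since $p$ and $p^*$ have no common zero. The transform of $\psi/(x_0-\zeta)$ is a combination of derivatives of $V$ of order less than $n$. It therefore vanishes at $\pm1$, which is (18).

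Conversely, suppose that (18) holds. By the case $n=1$ of Theorem 3, the object

$$\psi_1=\frac{x_0-\bar\zeta}{x_0-\zeta}\,\psi$$

has the same image intensity as $\psi$ and is not proportional to it. It also has the same support, and $g_1(\pm1)=g(\pm1)$. Thus, under the hypotheses of Ref. 2, uniqueness holds *exactly* when (18) has no nonreal solution.

The exception does occur. Take a smooth $\phi_0\ge0$, not identically zero and supported in $(-\frac12,\frac12)$, and put $\phi=e^{-ix_0}\phi_0$. The two objects

$$(x_0\pm i)(\phi''+\phi)$$

have the same image intensity, and both satisfy $0<|g(-1)|<|g(1)|$. For them, conjugating a zero does not produce the divergence at infinity on which the argument of Ref. 2 relies.

## DISCUSSION

For the diaphragms of Theorems 1 and 2, a condition on the shape of the rim takes the place of *a priori* knowledge of the intensity there. Theorem 1 is special to two dimensions. For every symmetric solid of revolution about the third axis, whatever its profile, the functions $(y_1\pm iy_2)(1+y_3)$ give the same intensity and are not twins.

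The results concern exact data. They rest on analytic continuation and on fine properties of the rim, and we have proved no stability estimate. Two cases also remain open. We have no necessary and sufficient condition for asymmetric rims that contain analytic arcs. For symmetric diaphragms with a fixed polynomial aberration of nonconstant even part, our sufficient condition refers to entire functions, while our necessary condition refers to band-limited ones.

---

¹A. Walther, Opt. Acta **10**, 41 (1963).

²B. J. Hoenders, "On the solution of the phase retrieval problem," J. Math. Phys. **16**, 1719 (1975).

³J. L. C. Sanz and T. S. Huang, J. Opt. Soc. Am. **73**, 1446 (1983).

⁴R. Barakat and G. Newsam, J. Math. Phys. **25**, 3190 (1984).

⁵M. H. Hayes, IEEE Trans. Acoust. Speech Signal Process. **30**, 140 (1982).

⁶B. J. Brames, Opt. Lett. **11**, 61 (1986).

⁷T. R. Crimmins, J. Opt. Soc. Am. A **4**, 124 (1987).

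⁸J. R. Fienup, J. Opt. Soc. Am. A **4**, 118 (1987).

⁹N. Chimitt, A. Almuallem, Q. Guo, and S. H. Chan, arXiv:2504.09395.

¹⁰J. T. Foley and R. R. Butts, J. Opt. Soc. Am. **71**, 1008 (1981).

¹¹M. V. Klibanov, J. Math. Anal. Appl. **323**, 818 (2006). For the use of end-point asymptotics in one dimension, see also Ref. 2 and M. V. Klibanov, P. E. Sacks, and A. V. Tikhonravov, Inverse Problems **11**, 1 (1995).

¹²S. Maretzke, Inverse Problems **31**, 065003 (2015); arXiv:1409.4794.

¹³G. Bianchi, Proc. Lond. Math. Soc. **113**, 1 (2016); arXiv:1312.7816.

¹⁴G. Averkov and G. Bianchi, J. Eur. Math. Soc. **11**, 1187 (2009); arXiv:0711.0572.

¹⁵S. A. Williams, Indiana Univ. Math. J. **30**, 357 (1981).

¹⁶J. Rosenblatt, Commun. Math. Phys. **95**, 317 (1984).

¹⁷R. Novikov and T. Xu, arXiv:2604.25662.

¹⁸L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Theorem 7.3.2. For a distribution $f$ of compact support and a nonzero polynomial $p$, the equation $p(D)v=f$ has a solution of compact support if and only if $\hat f/p$ is entire. The supports of $v$ and $f$ then have the same convex hull.

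¹⁹V. Klee, Math. Ann. **139**, 51 (1959).

²⁰T. Zamfirescu, Math. Z. **174**, 135 (1980).
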